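# Random Neurons with Product Form Solution and Their Possible Transfer Functions

Claude

*Autonomous unpublished manuscript*

A Markovian spiking neuron that preserves product form turns its input rates into output rates through a *transfer function*. We determine which functions are possible, up to an arbitrarily small thinning of the output. On an open set of positive rates, a positive map $f$ is a locally uniform limit of transfer functions if and only if it never increases the gap between arithmetic and geometric means. On a box, this says that $f$ does not increase Poisson relative entropy. If such a map is of class $C^4$, then for every $0<\theta<1$ and every compact set of rates, $\theta f$ is exactly the transfer function of a neuron with countably many states. As a consequence, a formal network of smooth sigmoid units with bounded inputs has an exact neuron-by-neuron spiking copy with product form solution if the maximal slope times the spectral radius of its absolute weights is below one. This includes all feedforward networks, and the threshold is sharp.

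## 1 Introduction

Consider a neuron with $m$ input lines, $k$ output lines, and a countable set of internal states. A signal arriving on line $u$ changes the state according to a stochastic matrix $A_u$. The neuron also moves spontaneously. A nonnegative matrix $R_0$ gives the rates of its silent moves, and a nonzero nonnegative matrix $R_v$ gives the rates of the moves that emit a signal on line $v$. The total rate $r(s)$ of spontaneous moves is bounded over the states $s$. With independent Poisson inputs of rates $a\in(0,\infty)^m$, the state is a Markov chain with generator

$$\mathcal L(a)=\sum_{u=1}^m a_u(A_u-I)+\sum_{v=0}^kR_v-\operatorname{diag}(r),$$

which we assume irreducible. The matrices do not depend on $a$: the neuron sees signals, not rates.

We call it a *product form neuron on $K\subset(0,\infty)^m$, with transfer function $f$*, if for each $a\in K$ it has a stationary distribution $\pi_a$ such that

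$$\pi_aR_v=f_v(a)\,\pi_a,\qquad v=1,\dots,k. \tag{1.1}$$

This is quasi-reversibility (Kelly 1979; Chao and Miyazawa 2000). As recalled in Section 2.1, it makes the neurons of a network independent in steady state, and it is also necessary for independence from a neuron placed downstream.

In classical queueing networks $f$ is linear. Gelenbe (1989) discovered that it need not be. His neuron, with positive and negative inputs, satisfies equation 1.1 with

$$f(\lambda^+,\lambda^-)=\frac{r\lambda^+}{r+\lambda^-},\qquad \lambda^+<r+\lambda^-.$$

He proposed it as a stochastic counterpart of the sigmoid unit of a formal neural network. The correspondence was an analogy, since the two nonlinearities differ. This leaves a basic question: *which nonlinearities can a spiking neuron have without destroying product form?*

Later work found further examples, including triggered movement, batch removal and resets (Gelenbe 1993a,b; Gelenbe and Fourneau 2002; see Marin 2016 for a survey). It also gave necessary and sufficient tests for a given network to have product form (Chao *et al.* 1998). Gelenbe *et al.* (1999) showed that extended random networks approximate continuous functions when the result is read from the state of output neurons. To our knowledge, none of this work identifies the set of possible maps from rates to rates. We identify its closure, and we realize exactly every smooth map that satisfies the resulting inequalities with a margin.

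Our proof treats the state of a neuron as a *catalyst*: a random object, with law depending on $a$, that helps turn input into output and is returned with the same law, independent of that output. Catalysts and large-sample comparisons of statistical experiments with finitely many parameter values were studied by Mu *et al.* (2021) and Farooq *et al.* (2024); see also Haapasalo (2026). Here the conversion must be exact for a continuum of rates, and the catalyst must be the equilibrium of one irreducible chain.

We borrow the Hellinger transform from the comparison of experiments (Torgersen 1991), and a cyclic buffer from Duan *et al.* (2005). Our correction of sampling errors follows the idea of a Bernoulli factory (Keane and O'Brien 1994; Nacu and Peres 2005; Holtz *et al.* 2011). An ordinary sequential factory does not suffice for our construction, because the amount of input it consumes is correlated with its output. We make this amount independent of the data, and we absorb its fluctuations in a queue run backward in time.

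## 2 The Main Properties of Product Form Neurons

Let $\mu$ be a finitely supported probability distribution on input vectors, and let $h$ be a map with positive components. The total gap between its arithmetic and geometric means is

$$G_\mu(h)=\sum_v\Big[\int h_v\,d\mu-\exp\int\log h_v\,d\mu\Big].$$

We say that $f$ is *gap reducing on $K$* if

$$G_\mu(f)\le G_\mu(\mathrm{id})\quad\text{for every finitely supported }\mu\text{ on }K. \tag{2.1}$$

Throughout, $\Omega$ is an open subset of $(0,\infty)^m$.

**Theorem 1.** *The transfer function of a product form neuron on $K$ is gap reducing on $K$.*

Our main result is the converse.

**Theorem 2.** *Let $f:\Omega\to(0,\infty)^k$ be of class $C^4$ and gap reducing. For every compact $K\subset\Omega$ and every $0<\theta<1$, there is a product form neuron on $K$ whose transfer function is exactly $\theta f$.*

Without smoothness we obtain the following characterization.

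**Theorem 3.** *A map $f:\Omega\to(0,\infty)^k$ is gap reducing if and only if, on every compact $K\subset\Omega$, it is a uniform limit of transfer functions of product form neurons on $K$.*

Theorems 1 and 2 are proved in Sections 2.2 and 2.3, using a simulation result proved in the appendices. Theorem 3 is proved in Appendix A.

On a box, the condition involves only two points at a time. Write

$$D(c\|a)=\sum_u\big[c_u\log(c_u/a_u)-c_u+a_u\big]$$

for the relative entropy per unit time of Poisson processes.

**Corollary 3.1.** *If $\Omega$ is an open box, "gap reducing" in Theorems 2 and 3 is equivalent to*

$$D\big(f(c)\,\|\,f(a)\big)\le D(c\|a)\qquad\text{for all }a,c\in\Omega. \tag{2.2}$$

**Proof.** For $\mu=(1-s)\delta_c+s\delta_a$ we have $G_\mu(h)/s\to D(h(c)\|h(a))$ as $s\to0$. Thus 2.1 implies 2.2 on any set. Next, if $\bar h$ is the vector of geometric means of $h$, direct calculation gives, for every $d\ge0$,

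$$\int D(d\|h(a))\,d\mu(a)=G_\mu(h)+D(d\|\bar h). \tag{2.3}$$

A box contains the geometric mean $\bar a$ of $\mu$. Hence 2.2 gives

$$G_\mu(f)\le\int D(f(\bar a)\|f(a))\,d\mu\le\int D(\bar a\|a)\,d\mu=G_\mu(\mathrm{id}).\qquad\text{QED}$$

Since $G_\mu(\theta f)=\theta G_\mu(f)$, the theorems also give the best output scale for any positive $C^4$ map. Put $\theta^*=\inf G_\mu(\mathrm{id})/G_\mu(f)$, the infimum being over $\mu$ with $G_\mu(f)>0$. Then $\theta f$ is realizable on every compact subset of $\Omega$ if $0<\theta<\theta^*$, and fails to be realizable on some finite subset if $\theta>\theta^*$.

**2.1 Networks and Their Flow Equations.** Take finitely many neurons. A signal emitted on line $v$ of neuron $i$ enters line $u$ of neuron $j\neq i$ with probability $p(iv,ju)$, or else leaves the network. External signals enter that line as a Poisson process of rate $\Lambda(ju)$. The following facts are standard, and we include their short proofs.

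**Proposition 1.**

*(a) Suppose that neuron $j$ has product form on $K^j$, and that vectors $a^j\in K^j$ satisfy*

$$a^j_u=\Lambda(ju)+\sum_{i,v}f^i_v(a^i)\,p(iv,ju). \tag{2.4}$$

*Then $\bigotimes_j\pi^j_{a^j}$ is stationary for the network.*

*(b) Suppose that an arbitrary neuron with Poisson inputs sends its line $v$ to an exponential single-server queue, that is, a Gelenbe neuron without inhibition. If the pair has a product stationary distribution, then equation 1.1 holds for that line.*

*(c) The stationary outputs of a product form neuron with Poisson inputs are independent Poisson processes of rates $f_v(a)$.*

**Proof.** (a) The generator of the network is

$$\sum_j\mathcal L^j(\Lambda^j)+\sum p(iv,ju)\,R^i_v\otimes(A^j_u-I).$$

Left multiplication by the product distribution replaces each $R^i_v$ by the number $f^i_v(a^i)$. By equation 2.4, the result is that distribution multiplied by $\sum_j\mathcal L^j(a^j)$, which is zero.

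(b) Let the distribution be $\pi\otimes\nu$ and the service rate $r$. Then $\pi\mathcal L(a)=0$ and $\nu(0)>0$. Balance at the states with empty queue reads $\nu(0)\pi R_v=r\nu(1)\pi$.

(c) Put $\mathcal L^0=\mathcal L(a)-\sum_{v\ge1}R_v$, so that $\pi_a\mathcal L^0=-(\sum_v f_v)\pi_a$. The density of emitting exactly at times $t_1<\dots<t_j$ in $[0,t]$, on lines $v_1,\dots,v_j$, is

$$\pi_ae^{t_1\mathcal L^0}R_{v_1}\cdots R_{v_j}e^{(t-t_j)\mathcal L^0}\mathbf 1=e^{-t\sum_vf_v}\prod_if_{v_i}.\qquad\text{QED}$$

**2.2 Proof of Theorem 1.** Let $\mu$ give weights $\mu_j$ to points $a^j\in K$. For probability laws with densities $p_j$, put $\mathcal H=\int\prod_jp_j^{\mu_j}$. This quantity is multiplicative over independent observations. By Hölder's inequality, it cannot decrease when the same Markov kernel is applied to all the laws. For independent Poisson processes on $[0,t]$ with rate vectors $h(a^j)$, it equals $e^{-tG_\mu(h)}$.

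Start the neuron in equilibrium. Its output on $[0,t]$ is obtained from its initial state and its input, which are independent, by a kernel that does not involve $a$. Proposition 1(c) therefore gives

$$\Big[\sum_s\prod_j\pi_{a^j}(s)^{\mu_j}\Big]e^{-tG_\mu(\mathrm{id})}\le e^{-tG_\mu(f)}.$$

The bracket is positive and does not depend on $t$. Letting $t\to\infty$ proves 2.1. QED

The same proof applies to any irreducible countable-state device whose stationary outputs are independent Poisson processes. Thus instantaneous triggering, or the use of a whole network in place of one neuron, does not enlarge the class in Theorem 3 as long as the outputs have this property.

**2.3 Construction of the Neuron.** Write $\mathrm{Poi}(a)$ for the law of independent Poisson counts with means $a_u$. A *simulator on $K$* for a family of laws indexed by $a$ works as follows:

1. It draws an index $j$ from a fixed countable distribution $(w_j)$.
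2. It observes counts with law $\mathrm{Poi}(T_ja)$.
3. It applies a Markov kernel, depending only on $j$, to these counts.

The result must have exactly the prescribed law for every $a\in K$. The *cost* is $\sum_jw_jT_j$. The essential restriction is that the observation time is chosen before any signal is seen.

**Proposition 2.** *Let $f,K,\theta$ be as in Theorem 2. There is a compact neighborhood $K^*\subset\Omega$ of $K$ with the following property. If $h$ is $C^4$ near $K^*$ and sufficiently close to $\theta f$ in $C^1(K^*)$, then $\mathrm{Poi}(nh(a))$ has a simulator on $K$ of cost $n+o(n)$ as $n\to\infty$.*

The proof is given in Appendices A and B.

**Proof of Theorem 2.** Fix $\theta<\theta_1<\theta_2<1$, and write $\|a\|=\sum_ua_u$.

*Step 1: From signals to letters.* Give the neuron a Poisson clock of large rate $\omega$. Record a tick as the letter $0$ and an arrival on line $u$ as the letter $u$. Letters occur at rate $\omega+\|a\|$. They are independent, with law

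$$p_a=(\omega,a_1,\dots,a_m)/(\omega+\|a\|).$$

We want one output letter per input letter, with law $q_a$ on $\{0,\dots,k\}$ given by

$$q_a(v)=\theta_1f_v(a)/(\omega+\|a\|),\qquad v\ge1.$$

Put $b=\omega a/(\omega+\|a\|)$. In a word of random length $\mathrm{Poi}(\omega T)$, the counts of the nonzero letters have law $\mathrm{Poi}(Tb)$. Using the inverse relation $a=\omega b/(\omega-\|b\|)$, define

$$h^\omega_v(b)=-\omega\,\frac{\log q_a(0)}{1-q_a(0)}\,q_a(v).$$

A sample $Y$ from $\mathrm{Poi}(h^\omega(b)/\omega)$ yields a letter of law $q_a$: return $0$ if $Y=0$, and otherwise return $v$ with probability $Y_v/\|Y\|$.

As $\omega\to\infty$, we have $b\to a$, and $h^\omega\to\theta_1f$ in $C^1$ on compact subsets of $\Omega$. For a sufficiently large fixed $\omega$, Proposition 2 therefore applies to $h=(\theta_2/\theta_1)h^\omega$, on a compact neighborhood of $K$ that contains all the relevant values of $b$.

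By random splitting, a sample from $\mathrm{Poi}(nh(b))$ gives $M=\lfloor n\omega\theta_2/\theta_1\rfloor$ independent letters of law $q_a$. Producing it takes $\omega(n+o(n))$ input letters on average. Fix $n$ large. We obtain a distribution $w$ on word lengths, and kernels $\Psi_N$, none depending on $a$, such that

$$\sum_Nw(N)\,p_a^{\otimes N}\Psi_N=q_a^{\otimes M}\quad(a\in K),\qquad\sum_NNw(N)<M. \tag{2.5}$$

*Step 2: A queue run backward.* Consider the recursion of Lindley (1952), which replaces $L$ by $(L+N-M)^+$ with an independent $N\sim w$. By 2.5 it has a stationary distribution $\nu$, namely the law of the maximum of a random walk with negative drift. It can reach $0$ from every state, so it is irreducible on the support of $\nu$. Let

$$(L',N)\sim\nu\otimes w,\qquad L=(L'+N-M)^+. \tag{2.6}$$

Then $L\sim\nu$ and $L'+N\le L+M$. We shall draw $(L',N)$ from its conditional law *given $L$*. The resulting chain $L\to L'$ is the time reversal of Lindley's chain, and is irreducible on the same set.

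*Step 3: The controller.* Its state is $(i,\xi,\zeta)$. Here $0\le i<M$ is a phase, $\xi$ is an input word of length $L+i$ with $\nu(L)>0$, and $\zeta$ is an output word of length $M-1-i$. Each new input letter is appended to $\xi$. Then:

- If $i<M-1$, the controller removes and outputs the first letter of $\zeta$, and advances the phase.
- If $i=M-1$, the word $\xi$ now has $L+M$ letters. The controller draws $(L',N)$ given $L$. It applies $\Psi_N$ to the first $N$ letters and keeps only the last $L'$ letters as its new $\xi$. Of the $M$ letters produced, it outputs the first and stores the others as $\zeta$. The phase returns to $0$.

Let $\tau_a$ be the following law on states. The phase is uniform, $L\sim\nu$ is independent of it, and given these the letters of $\xi$ and $\zeta$ are independent with laws $p_a$ and $q_a$. We claim that one step has the effect

$$(\text{state},\text{input letter})\sim\tau_a\otimes p_a\quad\Longrightarrow\quad(\text{new state},\text{output letter})\sim\tau_a\otimes q_a. \tag{2.7}$$

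This is immediate in phases $i<M-1$. In the last phase, $(L',N)$ has law $\nu\otimes w$ by equation 2.6. Given this pair, the consumed and retained words are disjoint and consist of independent $p_a$ letters. Consequently, given $L'$ and the retained word, $N$ still has law $w$. By equation 2.5 the produced word then has law $q_a^{\otimes M}$. This proves 2.7.

*Step 4: Firing.* Add an integer potential $\kappa_v\ge0$ for each output line. When the controller outputs $v\ge1$, increase $\kappa_v$ by one with probability $\theta/\theta_1$. When $\kappa_v>0$, line $v$ fires at a fixed rate $r>\max_{v,\,a\in K}f_v(a)$, and each firing lowers $\kappa_v$ by one. These rules define a neuron with countably many states and bounded rates.

Let $C_v$ be the rate matrix of the controller steps that increase $\kappa_v$, and $C_0$ that of its other steps. Equation 2.7 gives

$$\tau_aC_v=\theta f_v(a)\tau_a,\qquad\tau_aC_0=\big(\omega+\|a\|-\theta\|f(a)\|\big)\tau_a.$$

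On distributions of the form $\tau_a\otimes(\text{a law of }\kappa)$, the generator therefore acts as that of $k$ independent single-server queues with arrival rates $\theta f_v(a)$. Hence

$$\pi_a(i,\xi,\zeta,\kappa)=\tau_a(i,\xi,\zeta)\prod_{v=1}^k\Big(1-\frac{\theta f_v(a)}r\Big)\Big(\frac{\theta f_v(a)}r\Big)^{\kappa_v}$$

is stationary. Its geometric factors give $\pi_aR_v=\theta f_v(a)\pi_a$.

It remains to check irreducibility. From any state, first empty the potentials by firing. Then let only clock ticks occur, with every increase of a potential refused. With positive probability, $L$ reaches $0$ in phase $0$. After $M-1$ more ticks the state is $(M-1,0^{M-1},\varnothing,0)$. This state is thus accessible from all others. Since $\pi_a$ is a stationary probability with full support, every state is recurrent. The chain is therefore irreducible. QED

The last argument also works for a network of these neurons: empty all potentials while refusing all increases, and then reset the controllers one at a time. Thus, whenever Proposition 1(a) applies to such a network, it converges to its product form from every initial state.

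## 3 Exact Copies of Formal Neural Networks

A formal network of $n$ units is described by

$$y_i=\sigma\Big(\sum_jw_{ji}y_j+x_i\Big),\qquad w_{ii}=0, \tag{3.1}$$

where the external inputs $x_i\in[-X,X]$ include the thresholds. Assume that $\sigma:\mathbb R\to(0,1)$ is $C^4$ with bounded derivative. Define

$$\varrho=\sup|\sigma'|\times\big(\text{spectral radius of the matrix }(|w_{ji}|)\big).$$

For a feedforward network $\varrho=0$, whatever the weights.

A *spiking copy* has one product form neuron for each unit. There is a line from $j$ to $i$, carrying the value $y_j$, whenever $w_{ji}\ne0$. Neuron $i$ also has an external line carrying $x_i$ and a readout line carrying $y_i$. Each line represents its value as a rate, through a positive $C^1$ *code* with nonvanishing derivative. For all $y_j\in[0,1]$ and $x_i\in[-X,X]$, the transfer function of neuron $i$ must take the incoming codes to the outgoing codes of the right side of equation 3.1.

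**Theorem 4.** *If $\varrho<1$, then for every $X$ there is a spiking copy with affine codes. For each input $x\in[-X,X]^n$, it converges to a product form distribution in which the readout rates encode exactly the unique solution of equation 3.1. If $\varrho>1$ and $X$ is large enough, no spiking copy exists with any codes.*

**Proof.** Suppose that $\varrho<1$, and put $s=\sup|\sigma'|$. Choose a matrix with entries $M_{ij}>s|w_{ji}|$ and spectral radius $\rho<1$. Let $u,v$ be positive vectors with $Mu=\rho u$ and $v^TM=\rho v^T$. The right side of equation 3.1 is a contraction for the norm $\max_i|y_i|/u_i$, so the solution is unique.

Give the line from $j$ to $i$ the weight $c_{ji}=M_{ij}v_i/u_j$. Then

$$\sum_lc_{il}\le\rho\,\frac{v_i}{u_i},\qquad s^2\sum_j\frac{w_{ji}^2}{c_{ji}}\le\rho\,\frac{u_i}{v_i}.$$

Since $\rho^2<\rho$, we can choose small readout weights and large external weights such that

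$$\Big(c_i^{\rm out}+\sum_lc_{il}\Big)\,s^2\Big(\frac1{c_i^{\rm in}}+\sum_j\frac{w_{ji}^2}{c_{ji}}\Big)\le\rho.$$

On a line of weight $c$, use the code $y\mapsto b+\sqrt c\,y$, with a common background rate $b$. By the Cauchy–Schwarz inequality, the map $f^i$ required of neuron $i$ satisfies $|f^i(a')-f^i(a)|^2\le\rho|a'-a|^2$.

Take an open box slightly larger than the range of incoming codes. All rates on this box and its image are $b+O(1)$ as $b\to\infty$. For such vectors,

$$D(a'\|a)=(1+O(1/b))\,|a'-a|^2/(2b).$$

Fix $\rho<\theta<1$. For large $b$, the map $f^i/\theta$ satisfies 2.2, so Theorem 2 realizes $f^i$ exactly. The codes of the solution of equation 3.1 satisfy the flow equations 2.4. Proposition 1(a) and the remark closing Section 2 finish the first part.

Now suppose that $\varrho>1$. Choose $t$ so that the matrix $M_{ij}=|\sigma'(t)w_{ji}|$ has an eigenvalue $\rho>1$ with a nonnegative eigenvector $u\ne0$. For large $X$ we may take $y_j=\sigma(t)$ and $x_i=t-\sum_jw_{ji}y_j$.

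If a copy exists, give each line the weight $(\text{code}')^2/\text{code}>0$, evaluated at its present value. Let $c_i$ be the total weight of the lines leaving $i$. Apply 2.2 to neuron $i$, changing each incoming $y_j$ by $\varepsilon\,\mathrm{sign}(w_{ji})u_j$. Letting $\varepsilon\to0$ gives

$$c_i\rho^2u_i^2\le\sum_jc_{ji}u_j^2.$$

Summing over $i$ yields $\rho^2\sum_ic_iu_i^2\le\sum_jc_ju_j^2$, a contradiction. QED

**3.1 An Example: The Price of Amplification.** Let a single input range over $[\alpha,\beta]$, with $0<\alpha<\beta$. Ask for the positive output rate $f(a)=\gamma a+b$, where $\gamma>1$ (amplification) or $\gamma<0$ (inversion).

Because $f$ is affine, $\theta D(c\|a)-D(f(c)\|f(a))$ is the first-order Taylor remainder of $\theta a\log a-f(a)\log f(a)$. It is nonnegative for all $a,c$ exactly when that function is convex, that is, when $\gamma^2/(\gamma a+b)\le\theta/a$ throughout the interval. Theorems 1 and 2 now show that the neuron exists if

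$$b>\gamma(\gamma-1)\beta,$$

and does not exist if $b<\gamma(\gamma-1)\beta$. In the same way, copying the input onto $k\ge2$ lines, each of rate $a+b$, is possible if $b>(k-1)\beta$ and impossible if $b<(k-1)\beta$. Exact gain and fan-out are thus compatible with product form, at the price of a definite amount of background firing.

## 4 Conclusions

Up to closure, the only restriction that product form places on the nonlinearity of a Markovian neuron is that it must not increase the gap between arithmetic and geometric means. Every $C^4$ map obeying this restriction is attained exactly on compact sets after an arbitrarily small thinning. The analogy between random and formal networks then becomes an exact correspondence below a sharp threshold of recurrent gain.

We have not decided which maps on the boundary are attained without thinning, nor the case $\varrho=1$ of Theorem 4. The neurons constructed here have elaborate internal states, and we give no bound on their convergence time. An infinite state space is unavoidable, however. With finitely many states, equation 1.1 makes $f_v(a)$ the Perron eigenvalue of $R_v$, so the transfer function is constant.

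## Appendix A Admissible Maps and Proof of Theorem 3

Fix a compact $K\subset\Omega$. Put $K_j=\{a:\operatorname{dist}(a,K)\le js_0\}$, with $s_0>0$ so small that $K_4\subset\Omega$.

Call a positive map $h$, of class $C^4$ near $K_4$, *admissible* if there are $\vartheta<1$, a compact box $\Gamma\subset(0,\infty)^k$, and a map $g:[0,\infty)^m\to\Gamma$ equal to $h$ on $K_4$, such that

$$D(g(c)\|h(a))\le\vartheta D(c\|a)\qquad(c\ge0,\ a\in K_3). \tag{A.1}$$

No regularity of $g$ is required outside $K_4$.

**Lemma 1.** *Let $f$ be gap reducing on $\Omega$, and let $0<\theta<1$. Suppose that $C^4$ maps $h^j$ converge to $\theta f$ uniformly on $K_4$, and that uniformly for $a\in K_4$ and $\xi\in\mathbb R^m$,*

$$\sum_v\frac{(\nabla h^j_v(a)\cdot\xi)^2}{h^j_v(a)}\le(\theta+o(1))\sum_u\frac{\xi_u^2}{a_u}. \tag{A.2}$$

*Then $h^j$ is admissible for all large $j$.*

**Proof.** By 2.2, $f$ is continuous. Choose $\Gamma$ containing a neighborhood of $\theta f(K_4)$. Fix $c\ge0$ and a finite set $E\subset K_3$. The function $D(d\|\cdot)$ is convex in $d$, and $\Gamma$ is closed under geometric means. The minimax theorem and equation 2.3 give

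$$\min_{d\in\Gamma}\max_{a\in E}\big[D(d\|\theta f(a))-\theta D(c\|a)\big]=\theta\max_{\mu\text{ on }E}\Big[G_\mu(f)-\int D(c\|a)\,d\mu\Big]\le0.$$

By compactness, some $g_0(c)\in\Gamma$ satisfies $D(g_0(c)\|\theta f(a))\le\theta D(c\|a)$ for all $a\in K_3$. For $c\in K_4$ we may take $g_0(c)=\theta f(c)$, by 2.2. Set $g=h^j$ on $K_4$ and $g=g_0$ elsewhere, and fix $\theta<\vartheta<1$.

Suppose first that $a\in K_3$ and $|c-a|\le s\le s_0$. The segment from $a$ to $c$ lies in $K_4$, where the gradients of the $h^j$ are uniformly bounded. Both divergences in A.1 agree with their quadratic approximations up to factors $1+O(s)$. Integrating A.2 along the segment gives

$$D(h^j(c)\|h^j(a))\le(1+O(s))(\theta+o(1))D(c\|a).$$

This implies A.1 for a small fixed $s$ and large $j$.

If $|c-a|>s$, then $D(c\|a)$ is bounded away from zero. Uniform continuity of $D$ on $\Gamma\times\Gamma$ gives $D(g(c)\|h^j(a))\le\theta D(c\|a)+o(1)$, and A.1 follows again. QED

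Inequality 2.2 shows that a gap reducing $f$ is locally Lipschitz. At its points of differentiability, letting $c\to a$ gives

$$\sum_v(\nabla f_v\cdot\xi)^2/f_v\le\sum_u\xi_u^2/a_u. \tag{A.3}$$

If $f$ is $C^4$, Lemma 1 therefore shows that every $C^4$ map sufficiently close to $\theta f$ in $C^1(K_4)$ is admissible. Proposition 2, with $K^*=K_4$, is thus reduced to the case of admissible $h$. That case is treated in Appendix B.

**Proof of Theorem 3.** Condition 2.1 passes to positive pointwise limits, so Theorem 1 gives one direction.

For the other, let $f$ be gap reducing, and let $h^j$ be mollifications of $\theta f$ with radii tending to zero. Inequality A.3 holds almost everywhere. Its left side is convex in the Jacobian, and the weights $1/f_v$ and $1/a_u$ are locally uniformly continuous. Hence A.2 holds, and $h^j$ is admissible for large $j$.

For $\mu$ supported in $K_3$, integrate A.1 with $c=\bar a$ and use equation 2.3. This shows that $h^j$ is gap reducing on $K_3$. By Theorem 2, $\theta h^j$ is a transfer function on $K$. Taking $\theta$ near $1$ and then $j$ large makes it as close to $f$ as we wish. QED

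## Appendix B Proof of Proposition 2

We first construct exact coins, then an approximate conversion of cost $n$, and finally remove the error at cost $o(n)$. The letter $\beta$ denotes a multi-index. Constants $C$ may depend on the sets $K_j$ and, after Lemma 2, on the admissible map $h$ and its data.

Simulators can be run on disjoint observation intervals, and their costs then add. Indeed, the counts on these intervals can be generated from the total count by random splitting. A later kernel may depend on earlier results, provided that the weights and times do not.

**Lemma 2.** *For each $B\ge1$ there are probabilities $w_j$ and times $T_j$, with $\sum_j w_jT_j\le CB^2$, having the following property. Suppose that $\varphi$ is $C^4$ and satisfies, on $K_1$,*

$$e^{-B}\le\varphi\le\tfrac12,\qquad|\partial^\beta\varphi|\le B^{|\beta|}\varphi\quad(|\beta|\le4).$$

*Then a coin with success probability $\varphi(a)$ has a simulator on $K$ with these weights and times.*

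**Proof.** Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $K$, whose support $S$ lies in the interior of $K_1$. For $a,c\in S$,

$$\varphi(c)\le\varphi(a)e^{CB|c-a|}. \tag{B.1}$$

For nearby points this follows from the gradient bound, and for other points from $e^{-B}\le\varphi\le1$.

For $C^4$ functions $\psi$ on $\mathbb R^m$ supported in $S$, define

$$\|\psi\|_r=\max_{|\beta|\le r}\sup_S\frac{|\partial^\beta\psi|}{B^{|\beta|}\varphi},\qquad M_T\psi(a)=E\,\psi(X/T),\qquad U_T\psi=\chi(\psi-M_T\psi),$$

where $X\sim\mathrm{Poi}(Ta)$.

Differentiating $M_T\psi$ in $a_u$ replaces $\psi$ by its forward difference quotient of step $1/T$ in direction $u$. Thus $\partial^\beta M_T\psi(a)=E\,\partial^\beta\psi(a+Z)$, where $Z$ is $X/T-a$ plus $|\beta|$ independent steps, each uniform on $[0,1/T]$ along a coordinate. For $T\ge B^2$ and $|\beta|\le4$, the Poisson moment generating function gives

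$$|EZ|\le4/T,\qquad E\big[(1+T|Z|^2)e^{CB|Z|}\big]\le C'.$$

Together with B.1 and Taylor's formula, these bounds give, on $S$,

$$|\partial^\beta M_T\psi|\le C\|\psi\|_{|\beta|}B^{|\beta|}\varphi\qquad(|\beta|\le4),$$

$$|\partial^\beta(\psi-M_T\psi)|\le C\frac{B^2}T\|\psi\|_{|\beta|+2}B^{|\beta|}\varphi\qquad(|\beta|\le2).$$

Consequently,

$$\begin{aligned}
\|U_T\psi\|_4&\le C\|\psi\|_4,&\quad\|U_T\psi\|_2&\le C(B^2/T)\|\psi\|_4,\\
|U_T\psi|&\le C\|\psi\|_0\,\chi\varphi,&\quad|U_T\psi|&\le C(B^2/T)\|\psi\|_2\,\chi\varphi.
\end{aligned} \tag{B.2}$$

For a large constant $\Delta$, take $T_j=\Delta^{j+1}B^2$ for $j\ge0$. Put $w_j=\Delta^{-3j/2}$ for $j\ge1$, and $w_0=1-\sum_{j\ge1}w_j$. The cost is at most $2\Delta B^2$. Define

$$\psi_0=\chi\Big(\varphi-\sum_{j\ge1}w_jM_{T_j}(\chi\varphi)\Big),\qquad\psi_{j+1}=U_{T_j}^2\psi_j,\qquad s_j=\psi_j+U_{T_j}\psi_j.$$

On $K$ we have $\psi_j=M_{T_j}s_j+\psi_{j+1}$. By B.2, there is a constant $C_1$, independent of $\Delta$, such that $\|\psi_j\|_4\le C_1^{j+1}$ and

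$$|s_0-\chi\varphi|\le C_1\Delta^{-1}\chi\varphi,\qquad|\psi_j|+|s_j|\le C_1^{j+1}\Delta^{-2j}\chi\varphi\quad(j\ge1).$$

For large $\Delta$ it follows that $\psi_j\to0$, that $0\le s_0\le3/4\le w_0$, and that $|s_j|\le w_j\chi\varphi$ for $j\ge1$. Summing the identities on $K$ gives

$$\varphi=M_{T_0}s_0+\sum_{j\ge1}M_{T_j}(s_j+w_j\chi\varphi).$$

The function in the $j$th term takes values in $[0,w_j]$. Divide it by $w_j$, and use its value at $X/T_j$ as the success probability. QED

Now let $h$ be admissible, with Jacobian $J$. For $a\in K_3$, put

$$V=\operatorname{diag}(a),\qquad F=\operatorname{diag}(h(a)),\qquad\Sigma(a)=F-JVJ^T.$$

Letting $c\to a$ in A.1 shows that $F^{-1/2}JV^{1/2}$ has squared operator norm at most $\vartheta$. Hence $\Sigma\ge(1-\vartheta)F$. This is the covariance of the noise that must be added to a plug-in estimate to restore Poisson variance.

Write $\ell=\log n$, and let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. Define a Markov kernel $H(x,y)$ on count vectors as follows, with $c=x/n$:

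- If $c\in K_3$, take $H(x,y)$ proportional to $\gamma_{\Sigma(c)}((y-nh(c))/\sqrt n)$ on the lattice points with $|y-nh(c)|\le\sqrt n\,\ell^2$.
- Otherwise, put all the mass at $\lfloor ng(c)\rfloor$.

Let $P_x(a)$ and $Q_y(a)$ be the point probabilities of $\mathrm{Poi}(na)$ and $\mathrm{Poi}(nh(a))$. Put

$$W_{xy}(a)=\frac{P_x(a)H(x,y)}{Q_y(a)},\qquad W_y(a)=\sum_xW_{xy}(a),\qquad z=\frac{y-nh(a)}{\sqrt n}.$$

**Lemma 3.** *For large $n$, uniformly in $a\in K_2$ and all $y$, and with $\delta=C\ell^9/\sqrt n$:*

*(i) $W_y\le1+\delta$;*

*(ii) $W_y\ge1-\delta$ if $|z|\le3\ell$;*

*(iii) $|\partial^\beta W_y|\le C(\sqrt n\,\ell^3)^{|\beta|}$ for $|\beta|\le4$.*

**Proof.** Only pairs with $H(x,y)>0$ contribute. For these, $|y/n-g(c)|\le\varepsilon$, where $\varepsilon=\ell^2/\sqrt n$. Put $\xi=(x-na)/\sqrt n$.

*Terms with $|\xi|>\ell^3$.* We have $D(c\|a)\ge C^{-1}\min(|c-a|^2,|c-a|)$, so $\varepsilon^2\le C\ell^{-2}D(c\|a)$. Also $|g(c)-h(a)|^2\le CD(c\|a)$, by A.1 and the compactness of $\Gamma$. Taylor's formula gives

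$$D(y/n\|h(a))\le D(g(c)\|h(a))+C\varepsilon|g(c)-h(a)|+C\varepsilon^2\le(\vartheta+C/\ell)D(c\|a).$$

By Stirling's formula, $P_x\le e^{-nD(c\|a)}$ and $Q_y\ge C^{-1}n^{-k/2}e^{-nD(y/n\|h(a))}$. Therefore

$$W_{xy}\le Cn^{k/2}e^{-(1-\vartheta)nD(c\|a)/2}.$$

Moreover, $|\partial^\beta W_{xy}|\le C(n+|x|)^{|\beta|}W_{xy}$. These terms, and their derivatives of order at most four, sum to $O(n^{-1})$.

*Terms with $|\xi|\le\ell^3$.* Here $c\in K_3$, $|z|\le C\ell^3$, and

$$(y-nh(c))/\sqrt n=z-J\xi+O(\ell^6/\sqrt n).$$

The normalizing sum in the definition of $H$ is $n^{k/2}(1+O(n^{-1/2}))$. Stirling's formula now gives

$$W_{xy}=n^{-m/2}\,\frac{\gamma_V(\xi)\,\gamma_\Sigma(z-J\xi)}{\gamma_F(z)}\,\big(1+O(\ell^9/\sqrt n)\big), \tag{B.3}$$

with all matrices evaluated at $a$.

Since $F=JVJ^T+\Sigma$, the fraction in B.3 is a conditional Gaussian density in $\xi$. Its mean is $VJ^TF^{-1}z$. Its covariance $(V^{-1}+J^T\Sigma^{-1}J)^{-1}$ is bounded above and below, uniformly in $a$. Its Riemann sum over a full lattice of mesh $n^{-1/2}$ is therefore $1+O(n^{-1/2})$, which proves (i).

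If $|z|\le3\ell$, then every $x$ with $|\xi|\le\ell^{3/2}$ has $H(x,y)>0$. These points carry all but $O(n^{-1})$ of the Riemann sum, which proves (ii).

Finally, for $|\xi|\le\ell^3$, the first derivatives of $\log W_{xy}$ are $O(\sqrt n\,\ell^3)$, and those of orders two to four are $O(n)$. Thus $|\partial^\beta W_{xy}|\le C(\sqrt n\,\ell^3)^{|\beta|}W_{xy}$. Summing and using (i) proves (iii). QED

**Completion of the proof of Proposition 2.** Put $\eta=n^{-1/3}$ and $e_y=1-(1-\eta)W_y$. By Lemma 3, on $K_2$ we have

$$\eta/2\le e_y\le1,\qquad\text{and}\qquad e_y\le2\eta\ \text{ when }|z|\le3\ell.$$

Define

$$\lambda_y=\frac1{1+e^{2\ell^2-|z|^2}},\qquad\varphi_y=\frac\eta4+(1-\lambda_y)\Big(e_y-\frac\eta4\Big),\qquad\rho_y=Q_y\lambda_y\Big(e_y-\frac\eta4\Big).$$

These positive functions satisfy the exact identity

$$Q_y=(1-\eta)\sum_xP_xH(x,y)+Q_y\varphi_y+\rho_y. \tag{B.4}$$

Summing over $y$ shows that $\sum_y(Q_y\varphi_y+\rho_y)=\eta$ for every $a\in K_2$. Direct differentiation also gives

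$$|\partial^\beta\lambda_y|\le C\big(\sqrt n(1+|z|)\big)^{|\beta|}\lambda_y(1-\lambda_y),\qquad1\le|\beta|\le4. \tag{B.5}$$

*The coins $\varphi_y/(4\eta)$.* Put $s=\eta^{1/4}/(\sqrt n\,\ell^3)$, and let $a\in K_1$. Suppose first that $|z|\le2\ell$ at $a$. The ball of radius $s$ about $a$ lies in $K_2$, and $|z|\le3\ell$ throughout it. The interpolation inequality on that ball and Lemma 3(iii) give

$$|\partial^\beta e_y(a)|\le Cs^{-|\beta|}\Big(\sup|e_y|+s^4\max_{|\beta'|=4}\sup|\partial^{\beta'}e_y|\Big)\le C\eta s^{-|\beta|}.$$

By B.5, the same bound holds for $\varphi_y$.

If instead $|z|>2\ell$, then $1-\lambda_y\le e^{-|z|^2/2}$. By B.5 and Lemma 3(iii), $\varphi_y-\eta/4$ and its derivatives of order at most four are then uniformly $o(\eta)$.

In both cases $1/16\le\varphi_y/(4\eta)\le1/2$. Lemma 2 therefore applies to all these coins with one common value $B=C/s$. Their weights and times do not depend on $y$, and their cost is $O(n\ell^6\eta^{-1/2})$.

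*The coins for $\rho_y$.* Let $\epsilon_y=2\sup_{K_1}\rho_y$. If $|z|\le\ell$, then $\lambda_y\le e^{-\ell^2}$. If $|z|>\ell$, then $Q_y\le e^{-\ell^2/C}$. Furthermore, $Q_y\le e^{-|y|}$ once $|y|\ge Cn$. Hence

$$\sum_y\epsilon_y(n+|y|)^2=o(1). \tag{B.6}$$

Each of the three factors of $\rho_y$ has its derivatives of order $j\le4$ bounded by $(C(n+|y|))^j$ times the factor itself. The logarithm of each factor varies by at most $C(n+|y|)$ on $K_1$. Lemma 2 thus applies to $\rho_y/\epsilon_y$ with $B=C(n+|y|)$.

*An exact sample of cost $O(n)$.* Fix $b\ge2\max_{v,\,a\in K_1}h_v(a)$. For each $v$, draw a number with law $\mathrm{Poi}(nb)$ and toss that many coins of probability $h_v(a)/b$. By Lemma 2 each coin has bounded cost. The numbers of successes have law $Q$.

*The simulator.* Before observing anything, choose one of the following branches. Their probabilities are well defined for large $n$.

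- With probability $4\eta$, draw $Y\sim Q$ by the method just described. Toss the coin $\varphi_Y/(4\eta)$, and return $Y$ on success.
- With probability $\epsilon_y$, for each $y$, toss the coin $\rho_y/\epsilon_y$, and return $y$ on success.
- With the remaining probability, do nothing.

For $a\in K$, this returns $y$ with probability $Q_y\varphi_y+\rho_y$. It therefore returns nothing with probability exactly $1-\eta$.

In every branch, reserve a separate observation interval of length $n$. If nothing has been returned, apply $H$ to the counts from that interval. By equation B.4, the final result has law $Q$ exactly.

All the observation times can be drawn in advance. By B.6, their total mean is

$$n+4\eta\big[O(n)+O(n\ell^6\eta^{-1/2})\big]+o(1)=n+O(n^{5/6}\log^6n).$$

This is $n+o(n)$, as required. QED
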